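# Adaptive Control of a Second-Order Plant in the Presence of Unmodeled Delays: Global Boundedness Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar plant, a linear stability test determines, outside a marginal case, whether adaptive control with projection tolerates given unmodeled dynamics. We show that no algorithmic test exists at order two. We fix a stable single-input plant and a model reference adaptive controller whose two gains are projected onto an interval $[0,\bar\theta]$. The unmodeled dynamics is a tapped delay line with fixed length and spacing, rational coefficients and unit dc gain. It is undecidable whether all solutions are bounded for all bounded reference inputs, or some solution grows exponentially with zero reference input.

## I. Introduction

Since the counterexample of Rohrs et al. [1], adaptive control has sought to determine which unmodeled dynamics a given loop tolerates. The classical answers [2], [3] concern sufficiently small perturbations. For scalar plants, Hussain, Matsutani, Annaswamy and Lavretsky [4] gave an explicit criterion, based on the linear loop with the gain frozen at its lower projection bound. A computable range of tolerated delays for higher-order plants followed in [5]. This paper shows that such sufficient conditions cannot be completed to an exact test, even for one fixed controller with one input and two adapted gains. The result concerns tapped delay lines and projection onto an interval of nonnegative gains.

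The closest undecidability theorem is that of Blondel, Bournez, Koiran and Tsitsiklis [6] for discrete-time saturated systems. Like ours, it rests on Hooper's theorem [7]. Recent results treat polynomial vector fields [8], [9], model predictive control [10] and ReLU Hawkes processes [11]. In those problems the nonlinear system is designed to carry the computation. Here the only nonlinearity is a prescribed adaptive law, and the instance is a scalar linear time-invariant filter.

We borrow the encoding of stacks by real numbers [6], [12], the relay-like behavior of fast projected adaptation [13], and the use of a delay line to share one nonlinearity among many units [14]. A related accumulation of simulation errors appears in [11]. The main difficulty here is that there is no external clock. We must show that every large excursion, whatever its origin, organizes itself into a clocked computation.

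## II. The Problem Statement: Second-Order Plant

The plant and the unmodeled dynamics are

$$\dot x_1=-x_1+x_2,\qquad \dot x_2=-x_2+v,\tag{1}$$

$$v(t)=\sum_{j=0}^N g_j\,u(t-jh),\qquad \sum_{j=0}^N g_j=1.\tag{2}$$

We write $G_\eta(s)=\sum_j g_je^{-jhs}$. The reference model is

$$\dot x_m=A_mx_m+\begin{bmatrix}0\\1\end{bmatrix}r,\qquad A_m=\begin{bmatrix}-1&1\\ 1/4&-3/4\end{bmatrix}.\tag{3}$$

With $e=x_2-x_{m,2}$ and $\gamma>0$, the controller is

$$u=\theta_1x_1+\theta_2x_2+r,\qquad \dot\theta_i=\gamma\operatorname{Proj}(\theta_i-\theta_{max},-x_ie).\tag{4}$$

The projection operator is that of [4]:

$$\operatorname{Proj}(\vartheta,y)=\begin{cases}\dfrac{\theta_{max}^2-\vartheta^2}{\theta_{max}^2-\theta_{max}'^2}\,y,&|\vartheta|>\theta_{max}',\ \vartheta y>0,\\[2mm] y,&\text{otherwise.}\end{cases}\tag{5}$$

Here $\theta_{max}=\bar\theta/2$, $\bar\theta\ge1$, and $\theta'_{max}=\theta_{max}-\varepsilon_0$ with $0<\varepsilon_0\le1/4$. Each $\theta_i$ therefore stays in $[0,\bar\theta]$. The matching gains are $(1/4,1/4)$, and $A_m+A_m^T<0$. Thus (4) is the usual Lyapunov design, and it achieves asymptotic tracking when $v=u$.

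Initial data consist of $x(0)$, $x_m(0)$, $\theta(0)\in[0,\bar\theta]^2$ and a bounded measurable history of $u$. Solutions exist for all $t\ge0$, are unique, and depend continuously on these data.

**Definition 1.** The adaptive system is *globally bounded* if every solution is bounded for every bounded measurable $r$.

Put

$$R(t)=1+\sup_{[-Nh,0)}|u|+\sup_{[0,t]}|x|,$$

$$y_i=-x_ie,\qquad \Delta_i=\theta_{max}|y_i|-(\theta_i-\theta_{max})y_i.$$

Constants $C$ may depend on the system and on upper bounds for $|r|$, $|x_m|$ and $\Delta_i(0)$. Gronwall's inequality gives $R(t+10Nh)\le CR(t)$.

**Lemma 1.** *We have $|\theta_2x_2|\le C\sqrt R$. Whenever $x_1>0$,*

$$e\ge\sqrt R\ \Rightarrow\ \theta_1x_1\le C\sqrt R,\qquad e\le-\sqrt R\ \Rightarrow\ (\bar\theta-\theta_1)x_1\le C\sqrt R.$$

*Proof.* The quantity $\Delta_i$ equals $\theta_i|y_i|$ if $y_i\le0$, and $(\bar\theta-\theta_i)|y_i|$ otherwise. In the first case of (5), the factor multiplying $y$ is at least $(\theta_{max}-|\vartheta|)^2/\theta_{max}^2$. In both cases it follows that $y_i\dot\theta_i\ge\gamma\Delta_i^2/\bar\theta^2$. Hence, almost everywhere,

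$$\dot\Delta_i\le\bar\theta|\dot y_i|-\gamma\Delta_i^2/\bar\theta^2\le CR^2-\gamma\Delta_i^2/\bar\theta^2.$$

Since $R$ is nondecreasing, $\Delta_i\le CR$. Dividing by $|e|$ gives the two implications. If $|x_2|>|x_m|+\sqrt R$, then $y_2<0$ and $|e|\ge\sqrt R$, so the same division bounds $\theta_2|x_2|$. For smaller $|x_2|$ that bound is immediate. ∎

## III. Choice of the Unmodeled Dynamics

A Turing machine is *mortal* if it halts from every configuration, with arbitrary state and arbitrary infinite tape contents. Otherwise it is *immortal*. Hooper [7] proved that mortality is undecidable. We convert a machine into a filter in four steps.

### A. A Map with Thirty Pieces

**Lemma 2.** *Given a machine and a rational $q>1$, one can compute 30 disjoint closed rational boxes $\Omega_i\subset[1/4,3/4]^7$ and invertible rational affine maps $\phi_i$ sending them into that cube. The map $\Phi$ given by $\phi_i$ on $\Omega_i$ has an infinite orbit if and only if the machine is immortal. Along any orbit, the successive linear parts $J_k$ satisfy*

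$$\|(J_j\cdots J_k)^{-1}\|\le Cq^{(j-k)/8},\qquad j\ge k.\tag{6}$$

*Proof.* Let $B$ be even. Pushing a symbol $a\in\{0,\dots,B/2-1\}$ onto $w\in[0,1]$ replaces $w$ by $(w+2a)/B$. Popping $a$ is the inverse operation, allowed on $[2a/B,(2a+1)/B]$. These intervals are disjoint. Each $w$ therefore determines a finite or infinite string, on which push and pop act as usual. Every infinite string occurs.

Store the left part of the tape in $w_1$. Store the state, the scanned symbol and the right part in $w_2$. An instruction is a sequence of pushes and pops, with one sequence for each possible left neighbor in the case of a left move. It is thus a word in eight operations: add $\pm1/B$ to $w_1$ or $w_2$, or multiply one of them by $B^{\pm1}$, always remaining in $[0,1]^2$. Call these words $U_1,\dots,U_p$.

Some infinite concatenation of the words can be executed if and only if the machine is immortal. Indeed, such an execution is a valid computation on the initial symbols that it reads, and unread cells can be filled arbitrarily.

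Let $\Pi=\#U_1\#\cdots\#U_p\#$. Introduce a program stack $w_3$ in base 18, a counter $w_4$, and a mode $w_5\in\{0,\frac12,1\}$. Each of the following 28 commands pops a specified letter from $w_3$ and adds $1/|\Pi|$ to $w_4$:

- In mode $0$ or $1$, pop any of the nine letters and keep the mode.
- In mode $0$ or $\frac12$, pop $\#$ and increase the mode by $\frac12$.
- In mode $\frac12$, pop one of the eight operations and perform it.

A 29th command requires $(w_3,w_4,w_5)=(0,1,1)$ and translates this triple to $(\operatorname{code}(\Pi),0,0)$. Here the code is obtained by pushing the letters of $\Pi$ onto $0$, last letter first. All coordinates must remain in $[0,1]$.

The counter forces an infinite run to use the 29th command infinitely often. Between consecutive uses exactly one word $U_i$ is executed, and any word may be chosen.

To make the domains disjoint, let command $i$ also pop its own index from a stack $w_6$ in base 58. Finally, let each command require $w_7=1$ and subtract $1$ from $w_7$. Add a 30th command, which increases $w_7\in[0,1-1/l]$ by $1/l$ and does nothing else.

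These changes preserve the existence of an infinite run. Nonidentity linear parts now occur at least $l$ steps apart, so a large integer $l$ gives (6). Rescale the unit cube to $[1/4,3/4]^7$. ∎

### B. Recording Errors

Write $a_+=\max(a,0)$ and $\operatorname{sat}a=\min(1,a_+)$. These operations act on vectors componentwise. Let $D_i(w)$ be the $\ell^1$ distance to $\Omega_i$, and let $D=\min_iD_i$. For a small rational $\delta>0$ and a large rational $Q$, the function

$$\widetilde\Phi(w)=\operatorname{sat}\sum_i\big(\phi_i(w)-Q(D_i(w)-\delta)_+\mathbf 1\big)_+$$

equals $\phi_i$ on a neighborhood of $\Omega_i$. For $\xi=(w,H,\lambda)\in[0,2]^9$, define

$$\Gamma(\xi)=\big(\widetilde\Phi(w),\ \operatorname{sat}(H+|\lambda-1|+D(w)),\ 1\big),\qquad F(\xi)=\operatorname{sat}(4H-1).$$

The coordinate $\lambda$ detects an unintended rescaling, $H$ accumulates errors, and $F$ is an alarm.

**Lemma 3.** *If the machine is mortal, there is an integer $k_0$ with the following property. If $\xi_0,\dots,\xi_{k_0}\in[0,2]^9$ satisfy*

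$$|\xi_{k+1}-\min(2,\alpha_k\Gamma(\xi_k))|\le\frac1{4k_0}$$

*for some scalars $\alpha_k\ge1$, then $F(\xi_{k_0})=1$.*

*Proof.* Otherwise, for every $j$ there is such a sequence with $k_0=j^2$ and $H_{k_0}<1/2$. It satisfies

$$H_{k+1}\ge\min\big(1,H_k+|\lambda_k-1|+D(w_k)\big)-\frac1{4k_0}.$$

The minimum never equals $1$, since that would give $H_{k_0}\ge3/4$. Thus the sum of $|\lambda_k-1|+D(w_k)$ is less than $1$. On some block of $j$ steps it is at most $1/j$.

On these blocks, as $j\to\infty$, we have $\alpha_k\to1$, $D(w_k)\to0$ and $w_{k+1}-\widetilde\Phi(w_k)\to0$. A diagonal subsequence gives an infinite orbit of $\Phi$, a contradiction. ∎

### C. An Inhibitory Network

A *unit* computes the positive part of an affine function of earlier units. The functions $\Gamma$ and $F$ require a fixed number of units, since only their rational coefficients depend on the machine and on $q$. Given inputs $f_1,\dots,f_9\ge0$ and parameters $A\ge1$ and $0<\beta<1$, use the following units in order:

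1. Nine *input units* with values $y=(\beta/(5q)-f_a/10)_+$.
2. Nine units with values $(2-10qy/\beta)_+=\min(2,qf_a/\beta)=:\xi_a$.
3. A circuit ending in nine *output units* with values $\Gamma(\xi)$, and a unit with value $1-F(\xi)$.
4. An *alarm unit* with value $(A-A(1-F))_+=AF$.

We will follow each unit by a companion and append one last unit. The resulting number $n$ of units is an absolute constant. Set

$$p_0=0,\quad p_k=1000\cdot4^k\ \ (1\le k\le n),\quad P=p_n,\quad L=10P,\quad N=5L+1.$$

Fix $h$ and $q$ such that

$$0<h\le10^{-5}N^{-2},\qquad e^{-h}\in\mathbb Q,\qquad q=e^{4Nh}.\tag{7}$$

For each unit $y$, compute a rational upper bound $\bar y$ independent of $\beta$. Only the bound for the alarm unit depends on $A$. The companion of $y$ has value $y'=2L(\bar y-y)$. Denote all values, in order, by $z_k$. The argument of the last unit is

$$\frac q\beta\Big(1-\frac{z_{\rm alarm}}{2A}\Big)-3-\sum_{k<n}z_k,$$

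which is positive for small $\beta$.

For each earlier pair $(y,y')$, add to the argument of a unit the identically zero expression

$$(2L+\alpha_+)(2L\bar y-2Ly-y'),$$

where $\alpha$ is the coefficient of $y$ in that argument. The network becomes

$$z_k=\Big(b_k-\sum_{1\le i<k}W_{ki}z_i-\iota_k\Big)_+,\qquad W_{ki}\ge2L.\tag{8}$$

Here $\iota_k=f_a/10$ at the $a$th input unit, and $\iota_k=0$ elsewhere. Moreover,

$$3+\sum_{k=1}^nz_k=\frac q\beta\Big(1-\frac{F(\xi)}2\Big).\tag{9}$$

Large negative coefficients do not enlarge the added biases. Consequently:

- **(A-i)** For $k<n$, $|b_k|$ is bounded independently of $\beta$. The alarm unit has bias $A+O(1)$, uniformly in $A$ and $\beta$.
- **(A-ii)** For fixed $A$, we have $b_n=q/\beta+O(1)$. The weights $W_{ni}$ are $O(1)$, except for the alarm weight, which is $q/(2A\beta)+O(1)$.

### D. The Taps

Define

$$K_j=\begin{cases}
1,&j=0,1,2,\\
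(j+2-b_k)/3,&|j-p_k|\le2,\quad 1\le k\le n,\\
W_{ki},&|j-(p_k-p_i)|\le10,\quad 1\le i<k\le n,\\
\Lambda,&\text{all other }0\le j<3L,\\
\beta(4L-j)+\beta\chi_j/10,&3L\le j\le5L,\\
0,&\text{otherwise.}
\end{cases}\tag{10}$$

Here $\chi_j=1$ if $|j-(4L+P+p_k-p_i)|\le20$, where $k$ and $i$ index the $a$th input and $a$th output unit for some $a$. Otherwise $\chi_j=0$.

All $p_k$ are multiples of 1000. By their base-four expansions, the nonzero differences $p_k-p_i$, $0\le i,k\le n$, are distinct, and no $p_k$ is a sum of three positive $p_i$. In particular, the cases in (10) do not overlap.

Put $K(\tau)=K_{\lfloor\tau\rfloor}$ and

$$\kappa(t)=\varsigma e^{-t}K(t/h),\qquad g_j=\varsigma e^{-jh}(K_j-K_{j-1}).\tag{11}$$

Choose the rational number $\varsigma$ so that $\sum g_j=\int\kappa=1$. For large $\Lambda$, we have $\varsigma>0$ and $\|\kappa\|_1\le2$. Since $\dot\kappa+\kappa=\sum g_j\delta_{jh}$, (1) and (2) give

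$$x_2=\kappa*u+\zeta e^{-t}\tag{12}$$

for a constant $\zeta$. From now on $C$ may also depend on a bound for $|\zeta|$.

We choose rational parameters in the order $A$ large, $\beta$ small, $\Lambda$ large. Each requirement on them below is an explicit bound in previously chosen data. The construction is therefore effective. It does not involve $\bar\theta$, $\gamma$ or $\varepsilon_0$.

## IV. Main Result

**Theorem 1.** *There is an integer $N$ such that, for every $h$ satisfying (7), an algorithm converts a Turing machine into rational taps $g_0,\dots,g_N$ with sum $1$ and the following properties. Let $\gamma>0$, $0<\varepsilon_0\le1/4$ and*

$$1\le\bar\theta\le(1000Nh)^{-1}.\tag{13}$$

*(i) If the machine is mortal, the adaptive system (1)–(5) is globally bounded.*

*(ii) If the machine is immortal and $\bar\theta\ge100N$, there is a solution with $r\equiv0$ and $\inf_{t\ge0}e^{-3t}x_1(t)>0$.*

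**Corollary 1.** *Fix $h$, $\gamma$ and $\varepsilon_0$ as above, and let $\bar\theta=100N$. Global boundedness is an undecidable property of the taps. Every terminating test that certifies only globally bounded systems fails to certify infinitely many of them.*

This follows from Hooper's theorem, since finitely many missed instances could be added to a test as a table.

The admissible projection bound cannot be approximated either. Consider the supremum of those $\Theta$ for which every $\bar\theta\in[1,\Theta]$ gives global boundedness. It is at least $(1000Nh)^{-1}$ in case (i), and at most $100N$ in case (ii). Choosing $h$ small makes the ratio exceed any prescribed factor.

*Proof of Theorem 1.* We follow a large solution through four phases.

1. The adaptive law acts as a switch with a relatively small tolerance.
2. Any large action of this switch forms an isolated burst.
3. Each burst produces another, and from the second transition onward the bursts evaluate (8).
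4. The bursts die out for a mortal machine. For an immortal machine, a suitable initial history sustains them forever.

### A. Phase I: Entering the Switching Regime

By Lemma 1, $|u|\le\bar\theta|x_1|+C_0\sqrt R$.

**Proposition 1.** *There is $C_1$ with the following property. If $|u|\le\bar\theta x_1(t_a)+C_0\sqrt{R(t_a)}$ on $[t_a-Nh,t_a)$ and $x_1\ge C_1\sqrt R$ on $[t_a,t_b]$, then $|\dot x_1|<5\bar\theta x_1$ on $[t_a,t_b]$.*

*Proof.* Suppose the conclusion holds on $[t_a,t)$. By (13), $|u|\le1.1\bar\theta x_1(t)+C_0\sqrt{R(t)}$ on $[t-Nh,t)$. For large $C_1$, (1) and (12) then give $|\dot x_1(t)|\le4\bar\theta x_1(t)$. Continuity completes the argument. ∎

On such an interval, define

$$\nu=\begin{cases}0,&e\ge\sqrt R,\\ \bar\theta x_1,&e\le-\sqrt R,\\ \theta_1x_1,&\text{otherwise.}\end{cases}$$

Lemma 1 gives $|u-\nu|\le C\sqrt R$. For $t\ge t_a+Nh$ it follows that

$$|x_2-\kappa*\nu|+|e-\kappa*\nu|\le C\sqrt R.\tag{14}$$

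In the time $\tau=t/h$, put

$$V=e^t\nu,\qquad \bar V=\bar\theta e^tx_1,\qquad m(\tau)=\int_{\tau-1}^\tau V,$$

$$S(\tau)=(K*V)(\tau)=\sum_jK_jm(\tau-j).$$

Since $\kappa*\nu=\varsigma he^{-t}S$, we obtain

$$0\le V\le\bar V,\qquad S>\varepsilon\Rightarrow V=0,\qquad S<-\varepsilon\Rightarrow V=\bar V,\tag{15}$$

with the nondecreasing tolerance $\varepsilon(\tau)=Ce^{h\tau}\sqrt{R(h\tau)}$. Also, $\bar V$ varies by a factor at most $1.1$ on intervals of length $10N$.

We call $\int_IV$ the *mass* in $I$, and call a time *active* if $V>0$. In the next two phases, $0\le V\le\bar V$ and the variation bound hold on $[a-2N,a+2N]$. We write $\varepsilon=\varepsilon(a+2N)$, and $V_*$ for the minimum of $\bar V$ on that interval.

### B. Phase II: Formation of a Burst

**Definition 2.** There is a *burst at $a$ of mass $M>0$* if

$$\int_{a-2P}^{a+2P}V=M,\qquad\int_{a-3L}^{a-2P}V\le\frac M{100L},$$

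and $V=0$ on $(a+2P,a+3L-1]$.

Let $I_k=[p_k,p_k+4]$, $0\le k\le n$. The burst is *framed* if all its mass lies in the *slots* $a+I_k$, the second integral above vanishes, and the last slot has mass at least $(1-1/P)M$. Its *state* is $\xi=\min(2,qf/\beta)$, where $f$ lists the fractions of $M$ in the nine output slots.

**Proposition 2.** *Suppose (15) holds on $[a-1,a+2N]$, $m(a)\ge\varepsilon$, and $m\le m(a)$ on $[a-2N,a]$. Then there is a burst at $a$ with $m(a)\le M\le Cm(a)$.*

*Proof.* Let $K^-=\max_j(-K_j)_+$, which is independent of $\Lambda$. At an active time,

$$m(\tau)\le\varepsilon+K^-\sum_{j=1}^Nm(\tau-j).$$

The function $m$ increases only through activity. Its running maximum therefore grows by a factor at most $1+NK^-$ per unit time. Hence $M\le B_1m(a)$, with $B_1$ independent of $\Lambda$.

On $(a+2P,a+3L-1]$, the mass in $[a-1,a]$ contributes $\Lambda m(a)$ to $S$. Until further activity occurs, the negative contributions are $O(m(a))$, uniformly in $\Lambda$. For large $\Lambda$, we have $S>\varepsilon$ throughout, so no activity occurs.

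Finally, take an active time in $(a-1,a)$. The mass in $[a-3L,a-2P]$ enters $S\le\varepsilon$ with weight $\Lambda$. It is therefore at most $(1+NK^-)m(a)/\Lambda$, which gives the remaining bound. ∎

### C. Phase III: From One Burst to the Next

**Proposition 3.** *Suppose there is a burst at $a$ with $M\ge200\varepsilon/\beta$, and (15) holds on $[a+3L-1,a+2N]$.*

*(i) The next activity is a framed burst at a time $a'$ with $|a'-a-4L|\le2P+2$. Its mass satisfies $M/(5P)\le M'\le2M$.*

*(ii) If the first burst is framed with state $\xi$, then*

$$M'\le q\big(1-\tfrac12F(\xi)\big)M+O(\varepsilon),\tag{16}$$

$$\xi'=\min\Big(2,\frac{qM}{M'}\Gamma(\xi)\Big)+O(\varepsilon/M).\tag{17}$$

*If also $V_*\ge2M$, then (16) is an equality up to $O(\varepsilon)$.*

*Proof.* Put $c=\beta M$. Note that $M\le5PV_*$.

*The ramp.* Let $E$ be the contribution to $S$ of activity before $a+3L-1$. At later times, the mass preceding $a-2P$ contributes at most $c/50$ in absolute value. Thus $E\ge-(L+1)c$ at all later times, and $E>\varepsilon$ until $a+4L-3P$.

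For $|\tau-a-4L|\le8P$, (10) gives

$$E=-c\Psi+\pi,\qquad -0.02c\le\pi\le0.12c,$$

where

$$\Psi(\tau)=\frac1M\int_{a-2P}^{a+2P}(\lfloor\tau-s\rfloor-4L)V(s)\,ds.$$

This function is nondecreasing and satisfies $\Psi(\tau+1)=\Psi(\tau)+1$. For small $\beta$,

$$c\Psi'\le1.1\beta(4P+1)V_*\le V_*.$$

Let $a'$ be the first time at which $E=\varepsilon$. No new activity precedes it. If $\bar\tau$ is the centroid of the old burst, then

$$|a'-4L-\bar\tau|\le2.\tag{18}$$

Measure time from $a'$, and subtract their initial values from $\Psi$ and $\pi$. Then $E=\varepsilon-c\Psi+\pi$. Set

$$\omega=2\varepsilon+\sup_{[0,4]}|\pi|\le0.15c,\qquad \ell(\tau)=\int_0^\tau V.$$

*The first slot.* On $[0,3]$ we have $S=E+\ell$. By (15), $\ell$ cannot increase above $c\Psi+\omega$. Below $c\Psi-\omega$, it increases at least as fast as $c\Psi$. Hence $|\ell-c\Psi|\le\omega$.

On $[3,4]$ we have $S\ge E+\ell(\tau)+\ell(\tau-3)$. At an active time this gives $\ell(\tau)\le3c+2\omega$. Therefore

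$$|\ell-c\min(\Psi,3)|\le2\omega\quad\text{on }[0,4].\tag{19}$$

Write $\mu_k$ for the mass in $I_k$. We have shown that $2.85c\le\mu_0\le3.3c$. Each of $[0,1]$, $[1,2]$ and $[2,3]$ has mass at least $0.7c$.

*The other slots.* Suppose for now that no activity has occurred outside the slots. For $k\ge1$ and $\tau\in I_k$, put

$$X_k(\tau)=E(\tau)+\frac13\int_0^4(\lfloor\tau-s\rfloor+2-b_k)\,d\ell(s)+\sum_{1\le i<k}W_{ki}\mu_i.$$

For large $\Lambda$, (10) gives $S\ge X_k+\int_{p_k}^\tau V$ on $I_k$, with equality on $[p_k+2,p_k+3]$. Consequently,

$$\min\big(V_*,-\sup_{I_k}X_k-\varepsilon\big)\le\mu_k\le\big(\varepsilon-\inf_{I_k}X_k\big)_+.\tag{20}$$

The upper bound holds because $S\le\varepsilon$ at active times, and it also applies to a partly completed slot. If the lower bound failed, then $S<-\varepsilon$ throughout $[p_k+2,p_k+3]$. That would give $\mu_k\ge V_*$, a contradiction.

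With an absolute implied constant,

$$X_k=-b_k\mu_0/3+\sum_{1\le i<k}W_{ki}\mu_i+O(Lc).$$

By (A-i), $\mu_0$ and the upper bounds in (20) for $k<n$ sum to at most $B_2c$, where $B_2$ is independent of $\beta$ and $\Lambda$. For large $A$, the alarm slot has mass at most $1.2Ac$. By (A-ii), with constants independent of $\beta$ and $\Lambda$,

$$(0.95-0.6)qM-O(c)\le-X_n\le1.1qM+O(c).$$

For small $\beta$, we therefore have $B_2c\le V_*$ and

$$\mu_n\ge\min(V_*,M/4)\ge M/(5P).$$

Also $M'\le2M$, and the last slot carries the required fraction of $M'$.

*Silence outside the slots.* Suppose $\tau\in[4,3L-1]$ is the first time outside the open slots at which $S\le\varepsilon$. The preceding upper bounds apply before $\tau$. The negative contributions to $S$ are thus $O(c)$, uniformly in $\Lambda$.

If one of $[0,1]$ and $[2,3]$ enters $S$ entirely with weight $\Lambda$, then $S\ge0.7\Lambda c-O(c)>\varepsilon$.

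Otherwise, $\tau$ is within 12 of some $p_k-p_i$ with $1\le i<k$. All of $I_0$ then enters with weight at least $2L$. No later slot contributes negatively, since that would require $p_k$ to be a sum of three positive slot positions. Hence $S\ge2L\mu_0-(L+1)c>\varepsilon$. Both cases are impossible, which proves (i).

*Evaluation of the network.* If the old burst is framed, (18) gives $|a'-a-4L-P|\le6$. The lags from old slot $i$ to new slot $k$ lie within 10 of $4L+P+p_k-p_i$.

Since the nonzero differences are distinct, $\pi=0$ on $I_0$ and $\pi=c\iota_k$ on $I_k$. In particular, $\omega=2\varepsilon$. The relation $\Psi(\tau+1)=\Psi(\tau)+1$ gives

$$\int_0^1\lfloor\tau-s\rfloor\,d\Psi(s)=\Psi(\tau)-1,\qquad
\int_0^3\lfloor\tau-s\rfloor\,d\Psi(s)=3\Psi(\tau)-6.$$

By (19) and integration by parts, the first slot therefore cancels the ramp:

$$X_k=-cb_k+\sum_{1\le i<k}W_{ki}\mu_i+c\iota_k+O(\varepsilon).$$

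Comparison of (8) with (20) gives $\mu_k=cz_k+O(\varepsilon)$ for $k<n$, by induction. It also gives $\mu_n\le cz_n+O(\varepsilon)$, with equality up to $O(\varepsilon)$ when $V_*\ge2M$. Since $\mu_0=3c+O(\varepsilon)$, (9) gives (16), and the output slots give (17). ∎

### D. Phase IV: Decay or Escape

*Proof of Theorem 1(i).* Fix a solution and a time $t_*>Nh$, and put $R_*=R(t_*+10Nh)$. We show that $|x(t_*)|\le C\sqrt{R_*}$. Constants may now depend on the solution, but not on $t_*$.

Choose $\rho=C_2\sqrt{R_*}$ with $C_2\ge2C_1$ and $C_2>\sup_{[0,Nh]}|x_1|$. Suppose $|x_1(t_*)|>\rho$. Let $t_a$ be the last time before $t_*$ such that $|x_1|\le\rho$ on $[t_a-Nh,t_a]$. Changing the signs of $x,x_m,u,r$ if necessary, we have $x_1(t_a)=\rho$.

By Proposition 1, $x_1$ cannot reach $\rho/1.1$ before $t_*$, since the entire preceding window would then lie below $\rho$. Thus Phase I applies through $t_*+10Nh$.

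Put $\widetilde m(\tau)=e^{-h\tau}m(\tau)$. For the first $10N$ time units after $t_a/h$, this is $O(\rho)$. Choose a larger threshold $m_*=C_3\sqrt{R_*}$, and suppose $\widetilde m(\tau_1)>m_*$ for some $\tau_1\le t_*/h$.

Let $a_0$ be the last time before $\tau_1$ such that $\widetilde m\le m_*$ on $[a_0-2N,a_0]$. Then $\widetilde m(a_0)=m_*$. Proposition 2 gives a burst with

$$m_*e^{ha_0}\le M_0\le Cm_*e^{ha_0}.$$

Apply Proposition 3 repeatedly, obtaining bursts $(a_k,M_k)$. If $k\ge1$ and $a_k\le\tau_1$, the window $[a_k-2N,a_k]$ contains a time with $\widetilde m>m_*$. The corresponding mass belongs to one of the three preceding bursts. Hence

$$M_k\ge(5P)^{-3}m_*e^{h(a_k-2N)}.$$

By taking $C_3$ large, we make $\varepsilon(a_k+2N)/M_k$ as small as needed. The iteration therefore continues past $\tau_1$.

By (16) and (17), the states $\xi_k$, $k\ge1$, satisfy the hypothesis of Lemma 3 with $\alpha_k=\max(1,qM_k/M_{k+1})$. Applying the lemma to every block of $k_0$ steps gives $F(\xi_k)=1$ for $k>k_0$. For these indices, $M_{k+1}\le0.6M_k$. Thus all the masses are at most $2^{k_0+1}M_0$, and $\widetilde m(\tau_1)\le Cm_*$.

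It follows from (14) that $|x_2|\le C\sqrt{R_*}$ on $[t_a,t_*]$; on the initial $10Nh$ this follows directly from Proposition 1. The first equation of (1) gives $|x_1(t_*)|\le C\sqrt{R_*}$.

The same bound holds at all earlier times. Lemma 1 and (12) therefore give it for $x_2$ as well. Since $R_*\le CR(t_*)$, we obtain $R(t)\le C+C\sqrt{R(t)}$ for all $t$. The solution is bounded. ∎

*Proof of Theorem 1(ii).* Let $\bar w_k$ be an infinite orbit of $\Phi$, using branches $\phi_{i_k}$ with linear parts $J_k$. We choose the initial history so as to absorb all future errors of the adaptive law.

*A family of solutions.* Take $r=0$, $x_m=0$, $\theta(0)=0$ and a large $M_0$. For $|w_0-\bar w_0|\le1/4$, prescribe a history in which $V=e^tu$ is a single framed burst at $a_0=-3L+1$. Give it mass $M_0$ and state $(w_0,0,1)$, with constant values on the output slots and all remaining mass uniform in the last slot. Put

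$$x_1(0)=\frac{hM_0}{q-1},\qquad x_2(0)=(\kappa*u)(0)>0.$$

Then $\zeta=\Delta_1(0)=\Delta_2(0)=0$, so our constants are independent of $M_0$ and $w_0$. Set $\nu=u$ and $\bar V=\bar V(0)$ on the history. Since $\bar V(0)\ge20M_0$, Phase I applies, with (14) and (15) valid from time zero.

*A continuous readout.* Let $U(\tau)=e^{h\tau}|u(h\tau)|$. For $k\ge1$, define $\sigma_k$ by

$$\int_0^{\sigma_k}(1+U)=M_0\sum_{j=1}^{k-1}q^j+\tfrac12M_0q^k.$$

Let $w_k^*$ have the seven coordinates

$$\frac q\beta\,\frac{\int_{-10}^{10}U(\sigma_k-P+p_i+s)\,ds}{1+\int_{-2P}^{P}U(\sigma_k+s)\,ds},$$

where $i$ ranges over the output units for $w$. Put $w_0^*=w_0$. Every $w_k^*$ is continuous in $w_0$, whether or not the solution forms bursts.

*A fixed point.* Put $\delta_k=M_0^{-1/3}q^{-k/4}$ and $C_4=2+\max_k\|J_k\|$. Let $d_k(w_0)$ be the projection of $w_{k+1}^*-\phi_{i_k}(w_k^*)$ onto the ball of radius $C_4\delta_k$. Define

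$$\widetilde w_k=\bar w_k-\sum_{j\ge k}(J_j\cdots J_k)^{-1}d_j.$$

By (6), the series converges uniformly, and

$$\widetilde w_k-\bar w_k=O(\delta_k),\qquad \widetilde w_{k+1}=\phi_{i_k}(\widetilde w_k)+d_k.\tag{21}$$

For large $M_0$, the continuous map $w_0\mapsto\widetilde w_0$ sends the initial ball into itself. By Brouwer's theorem, choose $w_0=\widetilde w_0$.

*Continuation.* We claim that this solution has framed bursts $(a_k,M_k)$, with states $\xi_k=(w_k,H_k,\lambda_k)$, such that

$$w_k^*=\widetilde w_k,\qquad |w_k-w_k^*|\le\delta_k,\tag{22}$$

$$\max\Big\{\frac{\varepsilon(a_k+2N)}{M_k},\ \Big|\frac{M_{k+1}}{qM_k}-1\Big|,\ |\xi_{k+1}-\Gamma(\xi_k)|\Big\}\le\delta_k.\tag{23}$$

Suppose Phase I applies through $s_k=a_k+3L-1$, (22) holds through index $k$, and (23) holds before index $k$. These assumptions hold for $k=0$. All implied constants below are independent of $k$ and $M_0$.

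For $j\le k$, we have $M_j=M_0q^j(1+O(M_0^{-1/3}))$. Also $D(w_j)+|\lambda_j-1|=O(\delta_j)$, so $H_k=O(M_0^{-1/3})$. Hence $F(\xi_k)=0$ and $\widetilde\Phi(w_k)=\phi_{i_k}(w_k)$.

Integrate $\frac d{dt}(e^tx_1)=e^tx_2$ using (14). A burst of mass $M_j$ eventually contributes $hM_j\int e^t\kappa$, and $\int e^t\kappa\in[0.9,1.1]$. Its partial contributions are at most $3hM_j$ in absolute value. By (23), the accumulated error is $O(M_0^{2/3}q^k)$. Summing the geometric series, with $q-1<10^{-3}$, gives

$$\frac{hM_0q^k}{2(q-1)}\le e^{hs_k}x_1(hs_k)\le\frac{2hM_0q^k}{q-1}.\tag{24}$$

The same estimate holds at earlier indices, so Proposition 1 and Gronwall's inequality give $R=O(M_0q^k)$ through $a_k+2N$. Since $s_k\le Nk$, we have $e^{hs_k}\le q^{k/4}$. Thus $x_1(hs_k)$ is at least a constant times $M_0q^{3k/4}$, which far exceeds $C_1\sqrt R$.

Phase I therefore continues through $a_k+2N$, and

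$$\varepsilon(a_k+2N)/M_k=O(M_0^{-1/2}q^{-k/4}).\tag{25}$$

Moreover, (24), $q-1\le5Nh$ and $\bar\theta\ge100N$ give $V_*\ge2M_k$. Proposition 3 produces the next burst. For large $M_0$, (25) gives (23) at index $k$.

The last slot carries nearly all of each burst, and $|U-V|\le C\varepsilon$. The mass estimates therefore place $\sigma_{k+1}$ in $a_{k+1}+I_n$. Consequently,

$$|w_{k+1}^*-w_{k+1}|=O(M_0^{-1/2}q^{-k/4})\le\delta_{k+1}.$$

It follows that $|w_{k+1}^*-\phi_{i_k}(w_k^*)|\le C_4\delta_k$. The projection defining $d_k$ is inactive, and (21) gives (22) at index $k+1$. This completes the induction.

Finally, $q^k\ge e^{4hs_k}$. Hence (24) and Proposition 1 give $\inf_te^{-3t}x_1(t)>0$. ∎

## V. Comparison with the Scalar Plant

Order two is the least at which the two alternatives of Theorem 1 are indistinguishable. To see this, we recover the criterion of [4] for the filters (2).

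Consider $\dot x=a_px+v$ with rational $a_p$ and a stable scalar reference model. Let $u=\theta x+r$, with $\theta$ adapted as in (4) and projected onto a rational interval $[\theta_-,\theta_+]$. Let $\alpha$ be the largest real part of a zero of $s-a_p-\theta_-G_\eta(s)$.

The argument for $\theta_2x_2$ in Lemma 1 gives $u=\theta_-x+O(\sqrt R)$. The fundamental solution of a linear retarded equation is $O(e^{\alpha't})$ for every $\alpha'>\alpha$ [15]. Thus

$$|x(t)|\le Ce^{\alpha't}+C\int_0^te^{\alpha'(t-s)}\sqrt{R(s)}\,ds.$$

If $\alpha<0$, the system is globally bounded. If $\alpha<1$, every solution is $O(e^t)$. If $\alpha>0$, there is an unbounded solution with $r=x_m=0$ and $\theta\equiv\theta_-$.

Global boundedness therefore forces $\alpha\le0$, whereas growth at rate $3$ forces $\alpha\ge1$. Approximating $\alpha$ by the argument principle distinguishes the two cases.

## VI. Summary

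For one fixed second-order plant and one projection-based adaptive controller, the set of tolerated tapped delay lines is undecidable. The exact linear test available for one adapted gain thus has no algorithmic counterpart for two.

The construction uses very many taps with large coefficients, so it is consistent with known margins for small delays. It also uses the fact that zero is an endpoint of the projection interval. The single-input problem with finite-dimensional unmodeled dynamics, or with intervals symmetric about zero, is not settled here.
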